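\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\mT}{{\bm T}}
\newcommand{\mQ}{{\bm Q}}
\newcommand{\mI}{{\bm I}}
\newcommand{\nY}{\widetilde Y}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Cov}{Cov}

\title{Without Knowing the Noise:\\ Optimal Order-Preserving Thresholds for Mutual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Features are often ranked by their mutual information with labels that contain errors. For two classes, Zhu, Wang and Liu proved that the noisy ranking of two features is correct once their scores differ by more than a threshold. Their threshold depends on the noise rates, can be a full bit, and can exceed every attainable score. We determine the optimal threshold for every class-dependent noise and any number of classes, as the value of a uniform approximation problem. For two classes we prove that one-sided noise is the worst case. As a result, a gap of $0.084$ bits certifies the clean order whatever the noise is, and a gap of $0.082$ bits does not. If the posterior odds of the features lie in $[1/5,5]$, the corresponding numbers are $0.014$ and $0.011$. We also give a closed-form threshold within a factor $6$ of the optimum at all binary noise rates. For $K$ classes with noise rates at most $e$, the worst-case threshold is $\frac e2\log K+h(e)-o(1)$ as $K\to\infty$, where $h$ is the binary entropy.
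\end{abstract}

\section{Introduction}

Mutual information is a standard score for deciding which features deserve weight. With noisy labels, the learner can measure $I(Z;\nY)$, the information between a feature $Z$ and the noisy label. The quantity of interest is $I(Z;Y)$, which involves the clean label. The two scores need not rank features in the same way.

\citet{zhu2022} met this problem while estimating the label noise transition matrix from lower-quality features. They call a score \emph{$\epsilon$-order-preserving} if every noisy gap larger than $\epsilon$ has the sign of the clean gap. Their Theorem~4.5 supplies such an $\epsilon$ for mutual information with binary labels. Three difficulties remain. The threshold is a function of the noise rates, which are the unknowns of the estimation task. It certifies no comparison at all when the noise is symmetric and at least $20\%$. It also does not cover more than two classes.

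We address all three by finding the smallest valid $\epsilon$. Our results are as follows.
\begin{itemize}
\item For every transition matrix, the optimal threshold is twice the error in approximating the noisy entropy by a multiple of the clean entropy plus a linear function (Theorem~\ref{thm:exact}). It is strictly below the earlier threshold whenever noise is present (Corollary~\ref{cor:strict}).
\item For two classes, one-sided noise is the worst case. The best threshold that uses no knowledge of the noise lies between $0.082$ and $0.084$ bits, and it decays cubically as the features become weaker (Theorem~\ref{thm:universal}).
\item For known binary noise rates, we give a closed form that is optimal up to a factor $6$, and an exact one-variable formula for symmetric noise (Theorem~\ref{thm:closed}, Corollary~\ref{cor:sym}).
\item For $K$ classes, we find the worst-case threshold up to an additive $o(1)$, both for general noise and for uniform off-diagonal noise (Theorem~\ref{thm:multi}).
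\end{itemize}

\subsection{Related Works}

The closest result is Theorem~4.5 of \citet{zhu2022}, and we know of no later improvement of it. The same paper shows that the total-variation score preserves the order exactly for two classes, building on \citet{wei2021}. That score ranks features differently from mutual information; see \citet{butucea2026} for how rankings depend on the divergence. \citet{xu2019} give an example in which label noise reverses a mutual information ranking. \citet{frenay2014} estimate mutual information by fitting a noise model.

For a fixed class prior, the attainable pairs $(I(Z;Y),I(Z;\nY))$ form a convex region. Its study by convex duality goes back to \citet{ww1975} and was extended by \citet{hsu2018}. Our threshold is the largest vertical width of this region over all priors, and Theorem~\ref{thm:exact} is a duality argument in that tradition. For symmetric binary noise, both boundaries of the region are known \citep{wz1973,hsu2018}. Corollary~\ref{cor:sym} can be read as a maximization of the distance between them. Its extremal features are the symmetric and erasure channels familiar from information combining \citep{sutskover2005}, and the entropy power series in its proof is a standard tool. Our four-point functionals are generalized divided differences \citep{karlin1966}. The main new results are Theorems~\ref{thm:universal}, \ref{thm:closed} and~\ref{thm:multi}.

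\section{Preliminaries}

We define the optimal threshold in Section~\ref{sec:def}, and review the existing guarantee and its limits in Section~\ref{sec:old}.

\subsection{The Definition of the Optimal Threshold}\label{sec:def}

Information is measured in bits, so $\log=\log_2$. We write $H$ for entropy and $h(x)=H(x,1-x)$. Probability vectors are rows, and $\Delta_K$ is the probability simplex on $[K]$.

\paragraph{Clean and noisy labels}
The clean label is $Y\in[K]$ and the noisy label is $\nY\in[L]$. Usually $L=K$, but a larger $L$ can model abstentions or several annotators. The noise is class-dependent: given $Y$, the label $\nY$ is independent of the features, and $\PP(\nY=j\mid Y=i)=T_{ij}$. For $K=L=2$ we put $e_1=T_{12}$, $e_2=T_{21}$ and $\lambda=1-e_1-e_2$.

\paragraph{Posteriors}
Let $p$ be the law of $Y$, and let $\beta_Z=\PP(Y=\cdot\mid Z)$. With $G_\mT(\beta):=H(\beta\mT)$,
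\begin{equation}\label{eq:mi}
\E\beta_Z=p,\qquad I(Z;Y)=H(p)-\E H(\beta_Z),\qquad I(Z;\nY)=G_\mT(p)-\E G_\mT(\beta_Z).
\end{equation}
We model feature quality by a compact convex set $S\subseteq\Delta_K$ that contains the posteriors. For $K=2$ we identify $\beta$ with $x=\beta_1$ and use
\[
S_\rho=\Big[\frac{1-\rho}2,\frac{1+\rho}2\Big],\qquad 0<\rho\le1 .
\]
The value $\rho=1$ imposes no restriction. The value $\rho=2/3$ means posterior odds in $[1/5,5]$, the lower-quality regime of \citet[Remark~4.7]{zhu2022}.

\begin{definition}[Optimal threshold]
Let
\[
\epsilon^*_S(\mT):=\sup\big\{I(Z;\nY)-I(Z';\nY)\;:\;I(Z;Y)\le I(Z';Y)\big\},
\]
where the supremum is over all laws of $(Z,Z',Y)$ with $\beta_Z,\beta_{Z'}\in S$ almost surely. We write $\epsilon^*$ when $S=\Delta_K$ and $\epsilon^*_\rho$ when $S=S_\rho$.
\end{definition}

Mutual information is $\epsilon$-order-preserving under $\mT$, for all such distributions, if and only if $\epsilon\ge\epsilon^*_S(\mT)$.

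\subsection{The Existing Guarantee and Its Failures}\label{sec:old}

For $K=L=2$, $e_1\ge e_2$ and $0<e_1+e_2<1$, \citet[Theorem~4.5]{zhu2022} prove that\footnote{We follow their proof in taking $e_2=\delta e_1$ with $\delta\in[0,1]$. The two indices are interchanged in their statement.}
\begin{equation}\label{eq:old}
\epsilon^*(\mT)\le\epsilon_0(e_1,e_2):=h(e_1)-(e_1+e_2)\,h\Big(\frac{e_2}{e_1+e_2}\Big).
\end{equation}

\paragraph{Observations}
Since $\epsilon_0(1/2,0)=1$, the bound gives nothing to a learner who does not know the noise rates. It can also be empty when they are known. If $e_1=e_2=e$, no noisy score exceeds $1-h(e)$, while $\epsilon_0=h(e)-2e$. The difference $2h(e)-2e-1$ is concave, positive at $e=0.2$ and zero at $e=0.5$. Hence no pair of features clears $\epsilon_0$ when $0.2\le e<0.5$.

\section{An Approximation-Theoretic Approach}

In the critical case, two features have the same clean score. Their posteriors then have the same mean and the same expected entropy. We may therefore subtract from $G_\mT$ any linear function and any multiple of $H$ without changing the noisy gap. This section shows that the best such subtraction gives the exact answer. Proofs for this section and the next are in Appendix~\ref{app:proofs}.

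\subsection{The Threshold Is an Approximation Error}

For a continuous function $\psi$ on $S$, let $\osc_S\psi=\max_S\psi-\min_S\psi$, and define the seminorm
\[
N_S(\psi):=\min_{a\in\mathbb R,\;b\in\mathbb R^K}\ \osc_S\big(\psi(\beta)-aH(\beta)-\langle b,\beta\rangle\big).
\]
We use the abbreviations $N$ and $N_\rho$ as above.

\begin{theorem}\label{thm:exact}
For all $K$, $L$, $\mT$ and $S$, we have $\epsilon^*_S(\mT)=N_S(G_\mT)$. The supremum is attained by two finitely valued features with equal clean scores. They can be chosen uncorrelated, with mean $0$ and variance $1$.
\end{theorem}

Thus decorrelating the features, as \citet{zhu2022} do before scoring them, does not lower the threshold.

\subsection{Four Points Suffice for Two Classes}

Let $K=2$ and take $x_0<x_1<x_2<x_3$ in $S_\rho$. Since $h$ is strictly concave, its chords over $[x_0,x_2]$ and $[x_1,x_3]$ cross at one interior point. So there are unique positive weights with $c_0+c_2=c_1+c_3=1$ such that
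\[
\Lambda(\psi):=c_0\psi(x_0)-c_1\psi(x_1)+c_2\psi(x_2)-c_3\psi(x_3)
\]
vanishes on $1$, $x$ and $h$. We call $\Lambda$ a \emph{four-point functional}. It describes a pair of two-valued features with the same prior and the same clean score. Their noisy gap is $|\Lambda(G_\mT)|$.

\begin{lemma}\label{lem:four}
For every continuous $\psi$, we have $N_\rho(\psi)=\max_\Lambda|\Lambda(\psi)|$, where $\Lambda$ ranges over the four-point functionals on $S_\rho$.
\end{lemma}

The bound (\ref{eq:old}) corresponds to the choice $a=\lambda$, $b=0$. This choice is never optimal.

\begin{corollary}\label{cor:strict}
If $e_1\ge e_2$ and $0<e_1+e_2<1$, then $\epsilon^*(\mT)<\epsilon_0(e_1,e_2)$.
\end{corollary}

\section{Theoretical Guarantees}

We evaluate the threshold in three settings: two classes with unknown noise, two classes with known noise, and many classes.

\subsection{Mutual Information Is $0.084$-Order-Preserving for Two Classes}

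The key fact is that errors in the two directions move the noisy gap with opposite signs.

\begin{lemma}[Opposite signs]\label{lem:sign}
For every four-point functional $\Lambda$ on $S_\rho$, there is a continuous function $W\ge0$ on $[0,1]$, vanishing outside $S_\rho$, with the following property. For $s\ge0$ put
\[
A_\Lambda(s)=\int_0^1\frac{s\,W(t)}{(t+s)^2}\,dt,\qquad
\bar A_\Lambda(s)=\int_0^1\frac{s\,W(t)}{(1-t+s)^2}\,dt .
\]
Then every $2\times L$ transition matrix satisfies
\begin{equation}\label{eq:sign}
\Lambda(G_\mT)=\sum_{j:\,d_j>0}T_{1j}\,A_\Lambda(s_j)-\sum_{j:\,d_j<0}T_{2j}\,\bar A_\Lambda(s_j),
\end{equation}
where $d_j=T_{1j}-T_{2j}$ and $s_j=\min(T_{1j},T_{2j})/|d_j|$.
\end{lemma}

Both sums are nonnegative. One of them vanishes under \emph{one-sided} noise, where only one class is ever mislabeled. Let $m_\rho(s)$ be the value of $\epsilon^*_\rho$ for the one-sided noise $(e_1,e_2)=(\frac s{1+s},0)$, and let $M_\rho=\sup_{s>0}m_\rho(s)$.

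\begin{theorem}\label{thm:universal}
Let $K=2$. For every $\rho\in(0,1]$, one-sided noise is the worst case:
\[
\sup_{L,\,\mT}\ \epsilon^*_\rho(\mT)=M_\rho .
\]
Moreover,
\[
0.082<M_1<0.084,\qquad 0.011<M_{2/3}<0.014,\qquad
M_\rho=\big(1+O(\rho)\big)\frac{\rho^3}{48\ln2}\quad(\rho\to0).
\]
In particular, under any class-dependent noise and any class prior,
\[
I(Z;\nY)-I(Z';\nY)\ge0.084\quad\Longrightarrow\quad I(Z;Y)>I(Z';Y).
\]
\end{theorem}

\subsection{A Closed Form Is Optimal up to a Factor $6$}

Let $K=L=2$. Write $T_1,T_2$ for the rows of $\mT$, put $\bar T=(T_1+T_2)/2$, and define
\[
B(e_1,e_2):=\frac{(1-e_1-e_2)^2}{1-(e_1-e_2)^2}-\min_{i\in\{1,2\}}D_{\rm KL}(T_i\,\|\,\bar T),
\]
with the divergence in bits.

\begin{theorem}\label{thm:closed}
If $e_1+e_2<1$, then $\frac16B(e_1,e_2)\le\epsilon^*(\mT)\le B(e_1,e_2)$.
\end{theorem}

When the two rates are equal, the proof gives the exact value.

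\begin{corollary}\label{cor:sym}
If $e_1=e_2=e<1/2$, then
\[
\epsilon^*(\mT)=\max_{0\le x\le1}\Big[h(e)+\big(1-h(e)\big)h(x)-h\big(e+(1-2e)x\big)\Big]\le\gamma\,\big(1-h(e)\big),
\]
where $\gamma=\max_x[h(x)-4x(1-x)]<0.11$. The ratio $\epsilon^*(\mT)/(1-h(e))$ tends to $\gamma$ as $e\to1/2$.
\end{corollary}

\begin{remark}
As $e\to1/2$, the optimal threshold has order $(1-2e)^2$, whereas $\epsilon_0$ has order $1-2e$. The improvement over (\ref{eq:old}) is therefore by an unbounded factor.
\end{remark}

\subsection{The Multi-Class Threshold Grows like $\frac e2\log K$}

Fix $e\in(0,1)$, and let $\mathcal T_{K,e}$ be the set of $K\times K$ transition matrices with $T_{ii}\ge1-e$ for all $i$. It contains the uniform off-diagonal matrices $(1-e)\mI+e\bm1q$ of \citet{wei2021}, where $q\in\Delta_K$ and $\bm1$ is the all-ones column.

\begin{theorem}\label{thm:multi}
\leavevmode
\begin{enumerate}
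\item[(a)] Every $\mT\in\mathcal T_{K,e}$ satisfies $\epsilon^*(\mT)\le\frac e2\log K+h(e)$. Both terms are sharp:
\[
\sup_{\mT\in\mathcal T_{K,e}}\epsilon^*(\mT)=\frac e2\log K+h(e)-o(1)\qquad(K\to\infty).
\]
\item[(b)] If $\mT=(1-e)\mI+e\bm1q$, then $\epsilon^*(\mT)\le h(e)$ for every $K$. For uniform $q$, we have $\epsilon^*(\mT)\to h(e)$ as $K\to\infty$.
\end{enumerate}
\end{theorem}

\section{Evaluations}

Table~\ref{tab:compare} evaluates the bounds at the three noise settings of the tabular experiments of \citet{zhu2022}, and at one one-sided setting. No restriction on feature quality is used.

\begin{table}[ht]
\centering
\caption{Thresholds in bits. The intervals for $\epsilon^*$ are rounded outward.}\label{tab:compare}
\medskip
\begin{tabular}{cccl}
\toprule
$(e_1,e_2)$ & Earlier $\epsilon_0$ & Optimal $\epsilon^*$ & Source of the interval\\
\midrule
$(0.2,0.1)$ & $0.446$ & $[0.020,\,0.084]$ & Theorems~\ref{thm:universal} and~\ref{thm:closed}\\
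$(0.4,0.2)$ & $0.420$ & $[0.008,\,0.050]$ & Theorem~\ref{thm:closed}\\
$(0.4,0.4)$ & $0.171$ & $[0.0031,\,0.0032]$ & Corollary~\ref{cor:sym} ($x=0.1$ for the lower end)\\
$(0.2,0)$ & $0.722$ & $[0.0821,\,0.0827]$ & Appendix~\ref{app:universal}\\
\midrule
Unknown & $1$ & $[0.082,\,0.084]$ & Theorem~\ref{thm:universal}\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}

We have determined how large a noisy mutual information gap must be to certify the clean order of two features. For two classes, a small absolute constant suffices and no estimate of the noise is needed. For many classes, the threshold stays bounded under uniform off-diagonal noise and can grow logarithmically otherwise. The results concern population quantities, so in applications the estimation errors of the two scores must be added to the threshold. We have enclosed $M_1$ numerically and do not know a closed form for it.

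\appendix
\section*{Appendix}

The proofs follow the order of the statements.
\begin{itemize}
\item Sections~\ref{app:exact} and~\ref{app:four} prove the exact formula and its four-point form.
\item Sections~\ref{app:sign} and~\ref{app:universal} treat unknown binary noise.
\item Section~\ref{app:closed} treats known binary noise.
\item Section~\ref{app:multi} treats many classes.
\end{itemize}

\section{Theorems}\label{app:proofs}

For $K=2$ we also use the coordinate $z=2x-1\in[-1,1]$. Put $\kappa_n=1/(n(n-1)\ln2)$. The series
\begin{equation}\label{eq:series}
(1+z)\log(1+z)=\frac z{\ln2}+\sum_{n\ge2}(-1)^n\kappa_nz^n,\qquad
\phi(z):=1-h(x)=\sum_{k\ge1}\kappa_{2k}z^{2k}
\end{equation}
converge uniformly on $[-1,1]$. We have $\sum_{k\ge1}\kappa_{2k}=1$ and $\sum_{k\ge1}\kappa_{2k+1}=(1-\ln2)/\ln2$. For odd $n$, the inequality $|z^n-z/2|\le1/2$ gives
\begin{equation}\label{eq:odd}
N(z^n)\le1 .
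\end{equation}

\subsection{Proof for Theorem~\ref{thm:exact}}\label{app:exact}

\begin{proof}
\textbf{Upper bound.} Suppose $I(Z;Y)\le I(Z';Y)$. Keep $Z'$ with probability $t$ and otherwise replace it by an erasure symbol, independently of everything else. Both scores of $Z'$ are multiplied by $t$. The posterior at the erasure symbol is $p$, which lies in $S$ by convexity. Choose $t\in[0,1]$ so that the clean scores become equal. This does not decrease the noisy gap.

Now $\E\beta_Z=\E\beta_{Z'}$ and $\E H(\beta_Z)=\E H(\beta_{Z'})$. By (\ref{eq:mi}), every $F=G_\mT-aH-\langle b,\cdot\rangle$ satisfies
\[
I(Z;\nY)-I(Z';\nY)=\E F(\beta_{Z'})-\E F(\beta_Z)\le\osc_SF .
\]

\textbf{Lower bound.} If $N_S(G_\mT)=0$, take features independent of $Y$. Otherwise let $V=\operatorname{span}\{\beta_1,\dots,\beta_K,H\}\subset C(S)$. This space contains the constants, so $N_S(G_\mT)$ is twice the uniform distance from $G_\mT$ to $V$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\sigma$ on $S$ of norm $1$ that annihilates $V$ and has $\int G_\mT\,d\sigma=N_S(G_\mT)/2$.

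Since $\sigma(S)=0$, both $\nu=2\sigma^-$ and $\nu'=2\sigma^+$ are probability measures. They have a common mean $p$ and the same expected entropy, and
\[
\int G_\mT\,d\nu'-\int G_\mT\,d\nu=N_S(G_\mT).
\]
By Carath\'eodory's theorem, applied to $\beta\mapsto(\beta,H(\beta),G_\mT(\beta))$, we may take both measures finitely supported.

Let $Y\sim p$, and for $p_i>0$ set $\PP(Z=\beta\mid Y=i)=\nu(\{\beta\})\beta_i/p_i$. Then $\beta_Z=Z\sim\nu$. Construct $Z'$ from $\nu'$ in the same way, independently of $Z$ given $Y$. By (\ref{eq:mi}), this pair attains $N_S(G_\mT)$.

Finally, encode the values of each feature by distinct positive numbers, multiply each feature by its own independent uniform sign, and rescale. The posteriors do not change, and the features become uncorrelated with mean $0$ and variance $1$.
\end{proof}

\subsection{Proofs for Lemma~\ref{lem:four} and Corollary~\ref{cor:strict}}\label{app:four}

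We use the alternation theorem \citep[Chapter~3]{cheney1966}. Let $V$ be an $n$-dimensional space of continuous functions on a compact interval, in which every nonzero element has at most $n-1$ zeros. If $v$ is a best uniform approximation from $V$ to a continuous $\psi$, then $\psi-v$ takes the values $\pm\|\psi-v\|_\infty$, with alternating signs, at some $n+1$ ordered points.

\begin{proof}[Proof for Lemma~\ref{lem:four}]
Each $\Lambda$ is a difference of two probability measures and annihilates $V=\operatorname{span}\{1,x,h\}$. Hence $|\Lambda(\psi)|\le N_\rho(\psi)$. By strict concavity of $h$, a nonzero element of $V$ has at most two zeros. The functional at the four alternation points then satisfies $|\Lambda(\psi)|=2\|\psi-v\|_\infty=N_\rho(\psi)$.
\end{proof}

\begin{proof}[Proof for Corollary~\ref{cor:strict}]
Let $F(x)=h(e_2+\lambda x)-\lambda h(x)$. Then
\[
F''(x)=\frac{\lambda}{\ln2}\Big[\frac1x-\frac1{x+e_2/\lambda}+\frac1{1-x}-\frac1{1-x+e_1/\lambda}\Big]>0 .
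\]
The unique minimizer is $x=e_2/(e_1+e_2)$, and the maximum is $F(1)=h(e_1)$. So $\osc F=\epsilon_0$. Equality $|\Lambda(F)|=\osc F$ would require $F$ to be minimal at two distinct points. Hence $\epsilon^*(\mT)=\max_\Lambda|\Lambda(F)|<\epsilon_0$.
\end{proof}

\subsection{Proof for Lemma~\ref{lem:sign}}\label{app:sign}

\begin{proof}
Define $k(t)=\Lambda\big((\cdot-t)_+\big)=\Lambda\big((t-\cdot)_+\big)$. This function vanishes outside $[x_0,x_3]$. It equals $c_0(t-x_0)$ on $[x_0,x_1]$, is affine on $[x_1,x_2]$, and equals $-c_3(x_3-t)$ on $[x_2,x_3]$. So it changes sign exactly once, from positive to negative. Also $|k(t)|\le\min(t,1-t)$.

Let $\psi$ be continuous on $[0,1]$ and $C^2$ on $(0,1)$, with $t(1-t)\psi''(t)$ bounded. Then
\[
\psi(x)=(1-x)\psi(0)+x\psi(1)+\int_0^1\big[(x-t)_+-x(1-t)\big]\psi''(t)\,dt,
\]
and therefore $\Lambda(\psi)=\int_0^1k\psi''$. Set
\[
W(t)=\frac1{\ln2}\int_0^t\frac{k(u)}{u(1-u)}\,du,\qquad w=\int_0^1W(t)\,dt .
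\]
We have $W(0)=0$ and $W(1)=-\Lambda(h)=0$. By the sign pattern of $k$, the function $W$ is nonnegative and vanishes outside $[x_0,x_3]$.

For $s\ge0$ let $\ell_s(x)=-(x+s)\log(x+s)$. Note that
\[
\frac{t(1-t)}{t+s}=1+s-t-\frac{s(1+s)}{t+s}.
\]
Integration by parts gives
\begin{align}
\Lambda(\ell_s)&=-\int_0^1W'(t)\,\frac{t(1-t)}{t+s}\,dt=-w+(1+s)A_\Lambda(s),\label{eq:ell}\\
\Lambda\big(\ell_s(1-\cdot)\big)&=-\int_0^1W'(t)\,\frac{t(1-t)}{1-t+s}\,dt=w-(1+s)\bar A_\Lambda(s).\notag
\end{align}

The $j$th coordinate of $\beta\mT$ equals $d_j(x+s_j)$ if $d_j>0$, equals $|d_j|(1-x+s_j)$ if $d_j<0$, and is constant if $d_j=0$. Up to an affine function,
\[
G_\mT(x)=\sum_{d_j>0}d_j\,\ell_{s_j}(x)+\sum_{d_j<0}|d_j|\,\ell_{s_j}(1-x).
\]
Apply $\Lambda$. The terms in $w$ cancel because $\sum_jd_j=0$. Since $|d_j|(1+s_j)=\max(T_{1j},T_{2j})$, the remaining terms give (\ref{eq:sign}).
\end{proof}

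\subsection{Proof for Theorem~\ref{thm:universal}}\label{app:universal}

\begin{proof}
\textbf{Step 1: One-sided noise is the worst case.}
For $(e_1,e_2)=(\frac s{1+s},0)$, Eqn.~(\ref{eq:sign}) reads $\Lambda(G_\mT)=-\bar A_\Lambda(s)$. For $(0,\frac s{1+s})$, it reads $\Lambda(G_\mT)=A_\Lambda(s)$. The two noises differ by a renaming of the classes, and $S_\rho$ is symmetric. By Theorem~\ref{thm:exact} and Lemma~\ref{lem:four},
\begin{equation}\label{eq:m}
m_\rho(s)=\max_\Lambda A_\Lambda(s)=\max_\Lambda\bar A_\Lambda(s).
\end{equation}
For a general $\mT$, each row sums to $1$, so each of the two sums in (\ref{eq:sign}) lies in $[0,M_\rho]$. Hence $|\Lambda(G_\mT)|\le M_\rho$ for all $\Lambda$. This proves the first claim.

\medskip\noindent
\textbf{Step 2: The cubic law.}
By (\ref{eq:ell}) with $s=0$, we have $w_\rho:=\max_\Lambda\int W=N_\rho(\ell_0)$. By (\ref{eq:series}), up to an affine function,
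\begin{equation}\label{eq:ell0}
\ell_0-\tfrac12h=\tfrac12\sum_{k\ge1}\kappa_{2k+1}z^{2k+1}.
\end{equation}
On $[-\rho,\rho]$, the polynomial $z^3-\frac34\rho^2z$ takes its extreme values $\pm\rho^3/4$ alternately at four points. Thus $N_\rho(z^3)=\rho^3/2$, and $w_\rho=\rho^3/(24\ln2)+O(\rho^5)$.

For $t\in S_\rho$ and all $s>0$, we have $s/(t+s)^2\le1/(4t)\le1/(2(1-\rho))$. For $s=1/2$, the same ratio is at least $1/(2(1+\rho/2)^2)$. By (\ref{eq:m}), for $\rho<1$,
\[
\frac{w_\rho}{2(1+\rho/2)^2}\le M_\rho\le\frac{w_\rho}{2(1-\rho)},
\]
which gives the asymptotic formula.

\medskip\noindent
\textbf{Step 3: Lower bounds.}
For the noise $(e,0)$ we have $G_\mT(x)=h((1-e)x)$. Take $e=0.2$ and the points $0,\frac14,\frac78,1$. The weight $c_2$ and the gap are
\[
c_2=\Big(\frac78+\frac{3h(1/8)}{4h(1/4)}\Big)^{-1}=0.7259\ldots,\qquad
|\Lambda(G_\mT)|=h(0.2)-c_2h(0.3)>0.0821 .
\]
Next take $e=1/4$ and the points $\frac16,\frac13,\frac23,\frac56\in S_{2/3}$. The weights are $\frac13,\frac23,\frac23,\frac13$, and
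\[
|\Lambda(G_\mT)|=\tfrac13\big[h(5/8)-h(1/8)\big]-\tfrac23\big[1-h(1/4)\big]>0.0111 .
\]

\medskip\noindent
\textbf{Step 4: Upper bounds at five noise rates.}
Let $\lambda=1-e$, $s=e/\lambda$ and $F(x)=h(\lambda x)-ah(x)-bx$. Then $m_\rho(s)\le\osc_{S_\rho}F$. Table~\ref{tab:cert} lists our choices of $(a,b)$ and two points $u<v$. We have
\[
F'(x)=\lambda\log\frac{1-\lambda x}{\lambda x}-a\log\frac{1-x}x-b,
\]
and $F''(x)$ has the sign of $a-\lambda+\lambda(1-a)x$.

In each row, $F$ is concave and then convex, with its inflection point between $u+0.01$ and $v-0.01$. Substitution shows that $F'$ changes sign on $[u-0.01,u+0.01]$ and on $[v-0.01,v+0.01]$. These intervals therefore contain the only two critical points. Write $S_\rho=[x_-,x_+]$. The tangent lines at $u$ and $v$ give
\[
\max F\le\max\{F(x_+),\,F(u)+0.01|F'(u)|\},\qquad
\min F\ge\min\{F(x_-),\,F(v)-0.01|F'(v)|\}.
\]
The last column of the table follows.

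\begin{table}[ht]
\centering\footnotesize
\setlength{\tabcolsep}{3.5pt}
\caption{Certificates for one-sided noise. Values of $F$ and $F'$ are rounded to the digits shown. The last column allows for this rounding.}\label{tab:cert}
\medskip
\begin{tabular}{cccc|crr|crr|cc|c}
\toprule
$\rho$&$e$&$a$&$b$&$u$&$F(u)$&$F'(u)$&$v$&$F(v)$&$F'(v)$&$F(x_-)$&$F(x_+)$&$\osc F\le$\\
\midrule
$1$&.02&.9144&.1045&.35&.03697&$-.0022$&.93&$-.00001$&$.0124$&0&.03694&.0373\\
$1$&.10&.7365&.3951&.30&.07386&$-.0039$&.89&$.00010$&$.0183$&0&.07390&.0741\\
$1$&.20&.5915&.6395&.27&.08240&$-.0004$&.86&$-.00008$&$-.0031$&0&.08243&.0827\\
$1$&.40&.3860&.8989&.25&.07196&$-.0092$&.84&$.00003$&$.0107$&0&.07205&.0722\\
$2/3$&.25&.5835&.5994&.34&.07568&$.0023$&.69&$.06436$&$-.0016$&.06438&.07565&.0114\\
\bottomrule
\end{tabular}
\end{table}

\medskip\noindent
\textbf{Step 5: All noise rates, $\rho=2/3$.}
The convex function $3(t+1/3)^2/(4t)$ equals $1.125$ at $t=1/6$ and $1.225$ at $t=5/6$. Hence, for $t\in S_{2/3}$ and every $s>0$,
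\[
\frac s{(t+s)^2}\le\frac1{4t}\le1.225\,\frac{1/3}{(t+1/3)^2}.
\]
By (\ref{eq:m}) and the last row of the table, $M_{2/3}\le1.225\,m_{2/3}(1/3)\le1.225\cdot0.0114<0.014$.

\medskip\noindent
\textbf{Step 6: All noise rates, $\rho=1$.}
For $s\le1/199$, Corollary~\ref{cor:strict} gives $m_1(s)\le h(0.005)<0.046$. By (\ref{eq:odd}) and (\ref{eq:ell0}), $w_1\le(1-\ln2)/(2\ln2)<0.222$. So for $s\ge4$ we have $m_1(s)\le w_1/s<0.056$. With Table~\ref{tab:cert}, this gives the bounds
\[
\begin{array}{c|cccccc}
s&1/199&1/49&1/9&1/4&2/3&4\\\hline
m_1(s)\le&0.046&0.0373&0.0741&0.0827&0.0722&0.056
\end{array}
\]
It remains to interpolate between these six values of $s$.

As a function of $\theta=\ln s$, the kernel $y=s/(t+s)^2$ satisfies
\[
\frac{d^2y}{d\theta^2}=y\Big(1-\frac{6ts}{(t+s)^2}\Big)\ge-\frac y2 .
\]
Since $W\ge0$, it follows that $d^2A_\Lambda/d\theta^2\ge-M_1/2$. Consider two consecutive values of $s$ above, with logarithms $\theta_0$ and $\theta_0+\delta$ and bounds $U_0$ and $U_1$. At $\theta=\theta_0+r\delta$ with $0\le r\le1$, we get
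\[
A_\Lambda\le(1-r)U_0+rU_1+\tfrac14M_1\delta^2r(1-r).
\]
Suppose that $M_1\ge0.084$, and put $c=0.021\,\delta^2$. The right side is then at most $M_1/0.084$ times
\[
\max_{0\le r\le1}\big[(1-r)U_0+rU_1+cr(1-r)\big]=\max(U_0,U_1)+\frac{(c-|U_0-U_1|)_+^2}{4c}.
\]
On the five intervals, this quantity is at most $0.053$, $0.077$, $0.0833$, $0.0839$ and $0.082$, respectively. Including the two tails, we obtain $A_\Lambda(s)\le(0.0839/0.084)M_1$ for all $\Lambda$ and $s$. This contradicts (\ref{eq:m}), because $0<M_1\le1$. Hence $M_1<0.084$.
\end{proof}

\subsection{Proofs for Theorem~\ref{thm:closed} and Corollary~\ref{cor:sym}}\label{app:closed}

\begin{proof}[Proof for Theorem~\ref{thm:closed}]
Put $\tau_j=(T_{1j}-T_{2j})/(2\bar T_j)\in[-1,1]$ and $\mu_n=\sum_j\bar T_j\tau_j^n$. Then $\mu_1=0$ and $\mu_2=\lambda^2/(1-(e_1-e_2)^2)$. The noisy posterior has coordinates $\bar T_j(1+\tau_jz)$. Up to an affine function, $-G_\mT$ therefore equals
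\[
D(z):=\sum_j\bar T_j(1+\tau_jz)\log(1+\tau_jz)=\sum_{n\ge2}(-1)^n\kappa_n\mu_nz^n .
\]
Note that $D(1)=D_{\rm KL}(T_1\|\bar T)$ and $D(-1)=D_{\rm KL}(T_2\|\bar T)$. Split $D=D_{\rm ev}+D_{\rm od}$ into even and odd parts, and put $J=D_{\rm ev}(1)$ and $J_{\rm od}=|D_{\rm od}(1)|$. Then
\[
B=(\mu_2-J)+J_{\rm od}.
\]
The seminorm $N$ is invariant under $z\mapsto-z$, so
\begin{equation}\label{eq:split}
\max\{N(D_{\rm ev}),N(D_{\rm od})\}\le\epsilon^*(\mT)\le N(D_{\rm ev})+N(D_{\rm od}).
\end{equation}

\textbf{Even part.} Let $\mathsf n$ be a random even integer with $\PP(\mathsf n=2k)=\kappa_{2k}$. Then $J=\E\mu_{\mathsf n}$, and
\[
R(z):=D_{\rm ev}(z)-J\phi(z)=\Cov(\mu_{\mathsf n},z^{\mathsf n}).
\]
Both arguments of the covariance are nonincreasing in $\mathsf n$, so $R\ge0$. The function $R$ is even and vanishes at $0$ and $\pm1$. If $R\not\equiv0$, let $z_*\in(0,1)$ maximize it. The four-point functional at $z=-1,-z_*,0,z_*$ has $|\Lambda(R)|=R(z_*)$. In all cases,
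\begin{equation}\label{eq:even}
N(D_{\rm ev})=\max_zR(z).
\end{equation}
Since $\mu_{\mathsf n}\le\mu_2$, we have $R(z)=\E[(\mu_{\mathsf n}-J)z^{\mathsf n}]\le\mu_2-J$. For a lower bound, condition on whether $\mathsf n=2$. The conditional covariances are nonnegative, so $R(z)$ is at least the covariance of the conditional means:
\[
R(z)\ge\frac{\kappa_2}{1-\kappa_2}\,(\mu_2-J)\,\big(z^2-\phi(z)\big).
\]
Here $\kappa_2/(1-\kappa_2)=1/(2\ln2-1)>2.5$. At $z=0.8$ we have $z^2-\phi(z)=h(0.1)-0.36>0.1$. Therefore
\[
\tfrac14(\mu_2-J)\le N(D_{\rm ev})\le\mu_2-J .
\]

\textbf{Odd part.} We have $\bar T_1\tau_1=-\bar T_2\tau_2=\lambda/2$. For odd $n\ge3$, the moments $\mu_n=\frac\lambda2(|\tau_1|^{n-1}-|\tau_2|^{n-1})$ thus share one sign. So $J_{\rm od}=\sum_{n\ge3\text{ odd}}\kappa_n|\mu_n|$, and (\ref{eq:odd}) gives $N(D_{\rm od})\le J_{\rm od}$.

The four-point functional at $z=-1,-\frac12,\frac12,1$ has weights $\frac13,\frac23,\frac23,\frac13$. It satisfies $\Lambda(z^n)=-\frac23(1-2^{1-n})\le-\frac12$ for odd $n\ge3$. Hence $N(D_{\rm od})\ge J_{\rm od}/2$.

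By (\ref{eq:split}), we conclude that $\epsilon^*(\mT)\le B\le4N(D_{\rm ev})+2N(D_{\rm od})\le6\,\epsilon^*(\mT)$.
\end{proof}

\begin{proof}[Proof for Corollary~\ref{cor:sym}]
Now $D(z)=\phi(\lambda z)$ is even and $J=\phi(\lambda)=1-h(e)$. By (\ref{eq:even}),
\[
\epsilon^*(\mT)=\max_z\big[\phi(\lambda z)-\phi(\lambda)\phi(z)\big],
\]
which is the stated formula. By (\ref{eq:series}), the ratio $\phi(\lambda z)/\phi(\lambda)$ is at most $z^2$ and tends to $z^2$ uniformly as $\lambda\to0$. Since $z^2-\phi(z)=h(x)-4x(1-x)$, this gives the inequality and the limit.

To bound $\gamma$, note that $y\mapsto y-\phi(\sqrt y)$ is concave. At $y=0.64$ its value is below $0.1091$ and its slope lies in $(0,0.01)$. At $y=0.82^2$ its slope is negative. Hence $\gamma<0.11$.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:multi}}\label{app:multi}

\begin{proof}
Write $\mT=(1-e)\mI+e\mQ$, where $\mQ$ is a transition matrix. The noise can be generated by tossing an independent coin $\xi$ with $\PP(\xi=1)=e$ and applying $\mQ$ when $\xi=1$. Then
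\begin{equation}\label{eq:mix}
G_\mT(\beta)=(1-e)H(\beta)+eG_\mQ(\beta)+C(\beta),
\end{equation}
where $C(\beta)\in[0,h(e)]$ is the value of $I(\xi;\nY)$ when $Y\sim\beta$. Since $N$ is a seminorm that vanishes on $H$, Theorem~\ref{thm:exact} gives
\begin{equation}\label{eq:reduce}
\epsilon^*(\mT)\le e\,\epsilon^*(\mQ)+h(e).
\end{equation}

\textbf{Part (a), upper bound.} Let $Y_\mQ$ be the label obtained from $Y$ through $\mQ$. Suppose $I(Z;Y)\le I(Z';Y)$, and put $g=I(Z;Y_\mQ)-I(Z';Y_\mQ)$. Data processing gives the two bounds
\[
g\le I(Z;Y)\le I(Z';Y),\qquad
g\le I(Y;Y_\mQ)-I(Z';Y_\mQ)=I(Y;Y_\mQ\mid Z')\le H(Y\mid Z').
\]
Adding them yields $2g\le H(Y)\le\log K$. So $\epsilon^*(\mQ)\le\frac12\log K$, and (\ref{eq:reduce}) gives the claim.

\textbf{Part (a), lower bound.} Let $n=\lfloor\sqrt K\rfloor\ge2$. Identify $n^2$ of the classes with $[n]^2$, and let $Y=(Y_1,Y_2)$ be uniform on them. The noise keeps $Y_1$ and, with probability $e$, redraws $Y_2$ uniformly. It leaves the other classes unchanged, so its matrix belongs to $\mathcal T_{K,e}$.

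The features $Z=Y_1$ and $Z'=Y_2$ both have clean score $\log n$. Their noisy scores are $\log n$ and $\log n-H(\nY_2\mid Y_2)$. With $e'=e(1-1/n)$, the gap is
\[
h(e')+e'\log(n-1)=\frac e2\log K+h(e)-o(1).
\]

\textbf{Part (b).} For $\mQ=\bm1q$, the function $G_\mQ$ is constant, so (\ref{eq:reduce}) gives $\epsilon^*(\mT)\le h(e)$.

Now let $q$ and the prior be uniform. For large $K$, put $n=\lceil K/\log K\rceil\le K/2$ and $t=\log(K/n)/\log K$. Let $Z'$ be a uniformly random $n$-element subset of $[K]$ containing $Y$. Let $Z$ reveal $Y$ with probability $t$ and be an erasure otherwise. Both clean scores equal $\log(K/n)$. By (\ref{eq:mi}) and (\ref{eq:mix}), the noisy gap is $\E C(\beta_{Z'})-\E C(\beta_Z)$.

The function $C$ vanishes at the uniform vector, so $\E C(\beta_Z)\le t\,h(e)$. Given $Z'$, the rule that guesses $\xi=1$ exactly when $\nY\notin Z'$ errs with probability at most $n/K$. Fano's inequality gives $C(\beta_{Z'})\ge h(e)-h(n/K)$. The gap is therefore at least $(1-t)h(e)-h(n/K)$, which tends to $h(e)$.
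\end{proof}

\end{document}
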